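\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{One formula for the structured condition numbers\\
of simple eigenvalues of rational matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalita, Prajapati and Sharma compared the structured and unstructured eigenvalue
condition numbers of rational matrix functions for ten symmetry structures. In
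their setting the eigenvalue is finite, simple and not a pole of the scalar
weights, and only the coefficient matrices are perturbed, in the spectral norm.
We obtain an exact formula for all ten structures from the singular values of
one $2\times2$ matrix. It is explicit for structures defined by transposition,
and is a maximum over one angle for those defined by conjugate transposition.
Their equality criteria, exact expressions and upper bounds follow, with
corrections in some cases. Their lower bounds with constant $1/\sqrt2$ are false
in general. We prove them with the best possible constants, $2/\pi$ and $1/2$.
\end{abstract}

\noindent\textbf{Keywords:} rational matrix function, matrix polynomial,
structured condition number, trace norm.

\noindent\textbf{AMS subject classification.} 15A18, 15A22, 65F35.

\section{Introduction}

We are concerned with the sensitivity of a simple eigenvalue of the problem
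$G(z)x=0$, where
\begin{equation}\label{eq:G}
G(z)=\sum_{k=0}^d z^kA_k+\sum_{j=1}^m w_j(z)E_j
    =\sum_{\ell=0}^{d+m}f_\ell(z)C_\ell
\end{equation}
is a rational matrix function (RMF) with coefficients in $\C^{n,n}$ and scalar
rational weights $w_j$. The second form lists the same terms under one index:
$f_k(z)=z^k$, $C_k=A_k$ for $k\le d$, and $f_{d+j}=w_j$, $C_{d+j}=E_j$.

Such problems occur, for instance, in vibration analysis, where the coefficients
usually have symmetries~\cite{MV}. We treat the ten structures of~\cite{KPS,PS},
given in Table~\ref{tab}. Each has the form
\begin{equation}\label{eq:str}
C_{\ell}=\eps_\ell\,C_{\ell'}^{\star},\qquad \ell=0,\dots,d+m,
\end{equation}
where $\star\in\{T,*\}$, the map $\ell\mapsto\ell'$ is an involution, and
$\eps_\ell=\eps_{\ell'}\in\{1,-1\}$. For the two palindromic structures,
$k'=d-k$ when $k\le d$. In every other case $\ell'=\ell$.

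\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|l|}\hline
Structure & $\star$ & $\eps_k$, $k\le d$ & $\eps_{d+j}$ & Condition on $w_j$\\ \hline
symmetric & $T$ & $1$ & $1$ & none\\
skew-symmetric & $T$ & $-1$ & $-1$ & none\\
$T$-even & $T$ & $(-1)^k$ & $\pm1$ & $w_j(-z)=\eps_{d+j}w_j(z)$\\
$T$-odd & $T$ & $(-1)^{k+1}$ & $\pm1$ & $w_j(-z)=-\eps_{d+j}w_j(z)$\\
$T$-palindromic & $T$ & $1$ & $1$ & $w_j(z)=z^dw_j(1/z)$\\ \hline
Hermitian & $*$ & $1$ & $1$ & $\overline{w_j(z)}=w_j(\bar z)$\\
skew-Hermitian & $*$ & $-1$ & $-1$ & $\overline{w_j(z)}=w_j(\bar z)$\\
$*$-even & $*$ & $(-1)^k$ & $\pm1$ & $\overline{w_j(-z)}=\eps_{d+j}w_j(\bar z)$\\
$*$-odd & $*$ & $(-1)^{k+1}$ & $\pm1$ & $\overline{w_j(-z)}=-\eps_{d+j}w_j(\bar z)$\\
$*$-palindromic & $*$ & $1$ & $1$ & $\overline{w_j(z)}=\bar z^{\,d}w_j(1/\bar z)$\\ \hline
\end{tabular}
\caption{The ten structures in the form~\eqref{eq:str}.}
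\label{tab}
\end{table}

For matrix polynomials, the unstructured condition number $\kappa$ was computed
by Tisseur~\cite{Tis}. Bora~\cite{Bor} gave formulas and bounds for the
structured condition number $\kappa^{\St}$ of even, odd and palindromic
polynomials, and determined when it equals $\kappa$. Related results for
polynomials and pencils are in~\cite{AAK,KPM}, and transfer functions are studied
in~\cite{NNPQ}. Kalita, Prajapati and Sharma~\cite{KPS} carried Bora's approach
over to~\eqref{eq:G}. Their main result is stated one structure at a time, from
Theorem~3.3 to Theorem~3.11 of~\cite{KPS}. For each structure it consists of a
criterion for $\kappa^{\St}=\kappa$ and an expression or bounds for
$\kappa^{\St}$. The criteria rest on a lemma about extremal perturbations and two
structured mapping theorems. The expressions and bounds come from a second set of
arguments, based on Karow's theorem~\cite{Kar} that certain sets
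$\{y^*\Delta x:\Delta\text{ structured},\ \|\Delta\|\le1\}$ are ellipses.

We replace all of this by one computation, Theorem~\ref{thm:main}. A structured
perturbation is the symmetrization of an arbitrary one. Once the symmetrization
is moved onto the eigenvectors, the coefficients can be optimized independently
and without structure, and each optimum is the sum of the singular values of a
$2\times2$ matrix. Neither mapping theorems nor Karow's theorem are used. The
result is exact also for the six structures for which~\cite{KPS} has only bounds.

The ingredients have a history. Maximizing $\real(e^{i\theta}y^*\Delta x)$ by
means of dual norms is Karow's support function method~\cite{Kar}, and the case
$|a|=|b|$ of Lemma~\ref{lem} below amounts to his ellipses. Projecting $yx^*$
onto a structure is a standard device; see~\cite{KKT,NR}. Our contribution is to
symmetrize the whole tuple of coefficients and to allow $|a|\ne|b|$, so that
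palindromic pairs need no separate argument and the equality criteria can be read
off the formula. We claim no priority for polynomial special cases.

Some assertions of~\cite{KPS} cannot be proved as printed. In particular, the
lower bounds with constant $1/\sqrt2$ fail, as the next two examples show. Their
proofs replace the larger of two sums by the sum of the termwise maxima.

\begin{example}\label{ex:herm}
Take the $1\times1$ Hermitian polynomial $G(z)=1+z+z^2$ and
$\lambda=e^{2\pi i/3}$. The maximum of
$|\delta_0+\delta_1\lambda+\delta_2\lambda^2|$ over complex $|\delta_k|\le1$
is $3$. Over real $\delta_k$ it is attained at a choice of signs, and every such
choice gives $0$ or $2$. By~\eqref{eq:mu} below,
$\kappa^{\St}/\kappa=2/3<1/\sqrt2$, contrary to \cite[Theorem~3.5]{KPS}.
\end{example}

\begin{example}\label{ex:pal}
For $0<t<1$, the pencil
\[
G(z)=\begin{bmatrix}0&1-tz\\ z-t&0\end{bmatrix}
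\]
is both $T$-palindromic and $*$-palindromic. Its simple eigenvalue $\lambda=t$
has eigenvectors $x=e_1$, $y=e_2$, with $y^*G'(t)x=1$, so $\kappa=1+t$. The lower
bounds for $\kappa^{\St}$ in \cite[Theorems~3.10 and~3.11]{KPS} both equal
$\sqrt2$. For $t<\sqrt2-1$ they exceed even $\kappa$.
\end{example}

We prove these bounds with the best possible constants instead. Further
corrections, to Corollary~3.7 and Theorems~3.8 and~3.9 of~\cite{KPS}, are recorded
in Remarks~\ref{rem:herm} and~\ref{rem:alt}. The rest of the main result
of~\cite{KPS} is proved in full, and without the hypothesis $w_j(\lambda)\ne0$
made there. Some criteria need $d\ge1$, which is tacit in~\cite{KPS}; we state
this where it is used.

Section~\ref{sec:pre} contains the definitions and the $2\times2$ computation.
Section~\ref{sec:main} proves the formula and then specializes it to each
structure.

\section{Preliminaries}\label{sec:pre}

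We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for
the Frobenius norm. For a scalar $z$, we have $z^T=z$ and $z^*=\bar z$. A tuple
$\Delta=(\Delta_0,\dots,\Delta_{d+m})$ of matrices in $\C^{n,n}$ has norm
$\|\Delta\|=\max_\ell\|\Delta_\ell\|$ and defines the perturbation
$\Delta G(z)=\sum_\ell f_\ell(z)\Delta_\ell$. The following is in force
throughout.
\begin{equation}\label{eq:ass}
\textbf{Assumption: }\ \lambda\in\C\text{ is not a pole of any $w_j$ and is a
simple zero of }\det G(z).
\end{equation}
We fix unit vectors $x,y$ with $G(\lambda)x=0$ and $y^*G(\lambda)=0$. When no
argument is shown, $f_\ell$ stands for $f_\ell(\lambda)$.

By Jacobi's formula, $\tr\big(\adj(G(\lambda))\,G'(\lambda)\big)=(\det
G)'(\lambda)\ne0$. Hence $G(\lambda)$ has rank $n-1$, its adjugate is a nonzero
multiple of $xy^*$, and $y^*G'(\lambda)x\neq0$. For small $\Delta$, the implicit
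function theorem and the same formula show that $\det(G+\Delta G)$ has a unique
zero $\lambda+\Delta\lambda$ near $\lambda$, with
\begin{equation}\label{eq:first}
\Delta\lambda=-\frac{y^*\Delta G(\lambda)x}{y^*G'(\lambda)x}+O(\|\Delta\|^2).
\end{equation}

\begin{definition}
For a real subspace $\St$ of $(\C^{n,n})^{d+m+1}$, the \emph{structured condition
number} of $\lambda$ is
\[
\kappa^{\St}=\kappa^{\St}(\lambda,G)=\lim_{\delta\to0^+}
\sup\big\{|\Delta\lambda|/\delta:\ \Delta\in\St,\ \|\Delta\|\le\delta\big\}.
\]
If $\St$ is the whole space, we write $\kappa=\kappa(\lambda,G)$.
\end{definition}

It follows from~\eqref{eq:first} that
\begin{equation}\label{eq:mu}
\kappa^{\St}=\frac{\mu}{|y^*G'(\lambda)x|},\qquad
\mu:=\max_{\Delta\in\St,\ \|\Delta\|\le1}
\Big|\sum_\ell f_\ell\,y^*\Delta_\ell x\Big|.
\end{equation}
Always $\mu\le\alpha:=\sum_\ell|f_\ell|$. Without structure, this bound is
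attained by suitable unimodular multiples $\Delta_\ell$ of $yx^*$. Thus, as
in~\cite{Tis,KPS},
\[
\kappa=\frac{\alpha}{|y^*G'(\lambda)x|},\qquad\text{and so}\qquad
\kappa^{\St}=\frac{\mu}{\alpha}\,\kappa .
\]
To compute $\mu$ we need one fact about matrices.

\begin{lemma}\label{lem}
Let $\star\in\{T,*\}$, let $x,u\in\C^n$ be unit vectors with $x^*u=s\ge0$, and
let $a,b\in\C$ and $\psi\in\R$ satisfy $a\bar b=|ab|e^{2i\psi}$. Then
\[
\max_{D\in\C^{n,n},\ \|D\|\le1}\real\big(a\,u^\star Dx+b\,x^\star Du\big)
=\sqrt{(|a|+|b|)^2-4s^2|ab|\sin^2\psi}.
\]
\end{lemma}

\begin{proof}
We are maximizing $\real\tr(DM)$, where $M=a\,xu^\star+b\,ux^\star$. If
$M=\sum_j\sigma_jg_jh_j^*$ is a singular value decomposition, then
$\tr(DM)=\sum_j\sigma_jh_j^*Dg_j$. So the maximum is $\sum_j\sigma_j$, attained
at $D=\sum_jh_jg_j^*$.

Put $c=\sqrt{1-s^2}$. If $c>0$, then $u=sx+cv$ with $x,v$ orthonormal, and
\[
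M=[\,x\ \ v\,]\,K\,[\,x\ \ v\,]^\star,\qquad
K=\begin{bmatrix}s(a+b)&ca\\ cb&0\end{bmatrix}.
\]
The matrices $M$ and $K$ have the same nonzero singular values, so
\[
\Big(\sum_j\sigma_j\Big)^2=\|K\|_F^2+2|\det K|=s^2|a+b|^2+c^2(|a|+|b|)^2 .
\]
If $c=0$, then $M=(a+b)xx^\star$ and the last expression is still correct. Now
substitute $|a+b|^2=(|a|+|b|)^2-4|ab|\sin^2\psi$.
\end{proof}

\section{Structured condition number}\label{sec:main}

From now on $\St$ is the space of all tuples that satisfy the
relations~\eqref{eq:str} for the structure under discussion. Define
\[
s=|x^\star y|,\qquad c=\sqrt{1-s^2},\qquad
r_\ell=\frac{|f_\ell|+|f_{\ell'}|}{2},\qquad
p_\ell=\begin{cases}
\eps_\ell f_\ell\overline{f_{\ell'}}&\text{if }\star=T,\\
\eps_\ell f_\ell f_{\ell'}&\text{if }\star=*,
\end{cases}
\]
and choose $\varphi_\ell\in\R$ with $p_\ell=|p_\ell|e^{2i\varphi_\ell}$. Observe
that $\sum_\ell r_\ell=\alpha$ and $|p_\ell|\le r_\ell^2$.

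\begin{theorem}\label{thm:main}
Let $G$ be an RMF~\eqref{eq:G} with a structure of the form~\eqref{eq:str}, let
$\lambda$ satisfy~\eqref{eq:ass}, and set
\begin{equation}\label{eq:h}
h(\theta)=\sum_{\ell=0}^{d+m}
\sqrt{r_\ell^2-s^2|p_\ell|\sin^2(\theta+\varphi_\ell)} .
\end{equation}
\begin{enumerate}
\item[\rm(a)] We have $\kappa^{\St}=\mu/|y^*G'(\lambda)x|$, where $\mu=h(0)$ if
$\star=T$, and $\mu=\max_{\theta\in\R}h(\theta)$ if $\star=*$.
\item[\rm(b)] For $\star=T$, the equality $\kappa^{\St}=\kappa$ holds if and only
if $x^Ty=0$ or all $p_\ell\ge0$. For $\star=*$, it holds if and only if $x^*y=0$
or all $p_\ell$ lie on one closed ray from the origin.
\item[\rm(c)] For $\star=*$, we have
$\kappa^{\St}\ge\big(c^2+\frac2\pi s^2\big)\kappa\ge\frac2\pi\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Multiplying $y$ by a unimodular scalar, we may assume $x^\star y=s$. Let
$u=\bar y$ if $\star=T$, and $u=y$ if $\star=*$. In both cases $y^*=u^\star$ and
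$x^*u=s$.

The map $D\mapsto\Delta$ given by
$\Delta_\ell=\frac12(D_\ell+\eps_\ell D_{\ell'}^\star)$ sends arbitrary tuples
into $\St$, fixes the tuples in $\St$, and does not increase the norm. Hence it
sends the unit ball onto the unit ball of $\St$. Since
$|z|=\max_\theta\real(e^{i\theta}z)$,
\[
\mu=\max_\theta\max_{\|D\|\le1}\ \frac12\sum_\ell\real\Big(
e^{i\theta}f_\ell\,u^\star D_\ell x
+\eps_\ell e^{i\theta}f_\ell\,u^\star D_{\ell'}^\star x\Big).
\]
Apply $\star$ to the second scalar in each bracket, which preserves its real
part, and reindex these terms by $\ell\leftrightarrow\ell'$. This gives
\[
\mu=\max_\theta\sum_\ell\ \max_{\|D_\ell\|\le1}
\real\big(a_\ell\,u^\star D_\ell x+b_\ell\,x^\star D_\ell u\big),\qquad
a_\ell=\tfrac12e^{i\theta}f_\ell,\quad
b_\ell=\tfrac12\eps_\ell(e^{i\theta}f_{\ell'})^\star,
\]
because the $D_\ell$ vary independently. Here $|a_\ell|+|b_\ell|=r_\ell$, and
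$4a_\ell\overline{b_\ell}$ equals $p_\ell$ if $\star=T$ and $e^{2i\theta}p_\ell$
if $\star=*$. By Lemma~\ref{lem}, the sum equals $h(0)$ and $h(\theta)$,
respectively.

(b) Compare~\eqref{eq:h} termwise with $\alpha=\sum_\ell r_\ell$. We have
$h(\theta)=\alpha$ exactly when $s=0$ or $e^{2i\theta}p_\ell\ge0$ for all $\ell$.

(c) By $|p_\ell|\le r_\ell^2$ and the concavity of the square root,
\[
h(\theta)\ge\sum_\ell r_\ell\sqrt{c^2+s^2\cos^2(\theta+\varphi_\ell)}
\ge\sum_\ell r_\ell\big(c^2+s^2|\cos(\theta+\varphi_\ell)|\big).
\]
The maximum of $h$ is at least its mean, and the mean of $|\cos|$ is $2/\pi$.
\end{proof}

The averaging in (c) is classical; compare \cite[Lemma~6.3]{Rud}. Part (c) also
shows that $\kappa^{\St}\ge\kappa/\sqrt2$ does hold for $\star=*$ when
$|x^*y|^2\le4/5$. It remains to insert the data of Table~\ref{tab}.

\subsection{Symmetric and skew-symmetric structures}

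If $\star=T$ and $\ell'=\ell$ for all $\ell$, then $r_\ell=|f_\ell|$ and
$p_\ell=\eps_\ell|f_\ell|^2$. Theorem~\ref{thm:main}(a) then reads
\begin{equation}\label{eq:T}
\mu=\sum_{\eps_\ell=1}|f_\ell|+c\sum_{\eps_\ell=-1}|f_\ell| .
\end{equation}
Taking all signs equal gives Theorems~3.3 and~3.4 of~\cite{KPS}.

\begin{corollary}
Let $\lambda$ satisfy~\eqref{eq:ass}. If $G$ is symmetric, then
$\kappa^{\St}=\kappa$. If $G$ is skew-symmetric, then
$\kappa^{\St}=\sqrt{1-|x^Ty|^2}\;\kappa$.
\end{corollary}

The skew-symmetric case is in fact vacuous. There $\det G$ is identically zero or
the square of a Pfaffian, so it has no simple zeros.

\subsection{Hermitian and related structures}

Let $\Gamma=\R$ for the Hermitian and skew-Hermitian structures, and let
$\Gamma=i\R$ for the $*$-even and $*$-odd structures.

\begin{corollary}\label{cor:herm}
Let $G$ be Hermitian, skew-Hermitian, $*$-even or $*$-odd, and let $\lambda$
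satisfy~\eqref{eq:ass}. Then $\frac2\pi\kappa\le\kappa^{\St}\le\kappa$. If
$d\ge1$, then $\kappa^{\St}=\kappa$ if and only if $x^*y=0$ or
$\lambda\in\Gamma$.
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:main}(b) and (c), with $p_\ell=\eps_\ell f_\ell^2$. If
all $p_\ell$ lie on one ray, then $p_1/p_0=\eps_0\eps_1\lambda^2\ge0$, that is,
$\lambda\in\Gamma$. Conversely, for $\lambda\in\Gamma$, Table~\ref{tab} gives
$\overline{f_\ell}=\eps_0\eps_\ell f_\ell$. Hence $p_\ell=\eps_0|f_\ell|^2$ for
all $\ell$.
\end{proof}

\begin{remark}\label{rem:herm}
For Hermitian $G$ this is the criterion of \cite[Theorem~3.5]{KPS}, whose
condition $w_j(0)\in\R$ at $\lambda=0$ holds automatically. The criterion of
\cite[Corollary~3.7]{KPS} needs two changes. For skew-Hermitian $G$ the relevant
axis is $\R$, not $i\R$; an example is $G(z)=i(z-1)$. At $\lambda=0$, equality
holds with no condition on $w_j(0)$.
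\end{remark}

\begin{remark}\label{rem:red}
The identities of \cite[Theorem~3.6]{KPS} were not needed above, and follow by a
change of variables. Let $(\eta,\tau)=(i,1)$, $(1,i)$ or $(i,i)$ for
skew-Hermitian, $*$-even or $*$-odd $G$, respectively. Choose $\eta_\ell$ with
$\eta_\ell^2=\eps_\ell$, taking $\eta_k=\eta\tau^k$ for $k\le d$. Then
$H(z)=\eta G(\tau z)$ is a Hermitian RMF with coefficients $\eta_\ell C_\ell$ and
scalar functions $\eta\eta_\ell^{-1}f_\ell(\tau z)$. The map
$(\Delta_\ell)\mapsto(\eta_\ell\Delta_\ell)$ is an isometry of $\St$ onto the
Hermitian tuples, so
$\kappa^{\St}(\lambda,G)=\kappa^{\rm Herm}(\lambda/\tau,H)$.
\end{remark}

\begin{remark}\label{rem:sharp}
No constant larger than $2/\pi$ is valid for all degrees. Take
$G(z)=1+z+\dots+z^{N-1}$ and $\lambda=e^{2\pi i/N}$. Then $s=1$ and
\[
\frac{\kappa^{\St}}{\kappa}
=\max_\theta\frac1N\sum_{k=0}^{N-1}\Big|\cos\Big(\theta+\frac{2\pi k}N\Big)\Big|
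\longrightarrow\frac2\pi\qquad(N\to\infty),
\]
since these Riemann sums converge uniformly in $\theta$. Remark~\ref{rem:red}
transfers the example to the other three structures.
\end{remark}

\subsection{$T$-even and $T$-odd structures}

Here each function $f_\ell(z)$ is even or odd. Let $\alpha_e$ and $\alpha_o$ be
the sums of $|f_\ell(\lambda)|$ over the even and the odd functions,
respectively.

\begin{corollary}
Let $\lambda$ satisfy~\eqref{eq:ass}, and let $c=\sqrt{1-|x^Ty|^2}$.
\begin{enumerate}
\item[\rm(a)] If $G$ is $T$-even, then
$\kappa^{\St}=\dfrac{\alpha_e+c\,\alpha_o}{\alpha_e+\alpha_o}\,\kappa$. For
$d\ge1$, this equals $\kappa$ if and only if $x^Ty=0$ or $\lambda=0$.
\item[\rm(b)] If $G$ is $T$-odd, then
$\kappa^{\St}=\dfrac{c\,\alpha_e+\alpha_o}{\alpha_e+\alpha_o}\,\kappa$. This
equals $\kappa$ if and only if $x^Ty=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both formulas are~\eqref{eq:T}. For the criteria, note that
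$\alpha_e\ge|f_0|=1$, that $\alpha_o\ge|\lambda|$ if $d\ge1$, and that
$\alpha_o=0$ if $\lambda=0$.
\end{proof}

\begin{remark}\label{rem:alt}
Part (a) is \cite[Theorem~3.8]{KPS}, where the first sum in the numerator for
even $d$ should start at $k=1$. The condition there that no weight be odd when
$\lambda=0$ already follows from the hypothesis $w_j(0)\neq0$ of~\cite{KPS}.
Part (b) corrects \cite[Theorem~3.9]{KPS}, which attaches $c$ to the odd powers
of $\lambda$ and asserts equality at $\lambda=0$ if no weight is even. For the
scalar $T$-odd polynomial $G(z)=z$, structured perturbations do not move the
eigenvalue $0$, so $\kappa^{\St}=0$ while $\kappa=1$.
\end{remark}

\subsection{$T$-palindromic and $*$-palindromic structures}

For $0\le k<d/2$, put $P_k=|\lambda^k+\lambda^{d-k}|$ and
$Q_k=|\lambda^k-\lambda^{d-k}|$. Let $\rho=\sum_{\ell'=\ell}|f_\ell|$; this is
$\sum_j|w_j(\lambda)|$, plus $|\lambda|^{d/2}$ if $d$ is even. The bounds
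of~\cite{KPS} are stated in terms of
\[
B_1=\rho+\sum_{k<d/2}(P_k+cQ_k),\qquad B_2=\rho+\sum_{k<d/2}(P_k+Q_k).
\]
The triangle inequality and the parallelogram law give
\begin{equation}\label{eq:PQ}
\max\{P_k,Q_k\}^2\le4r_k^2\le2\big(|f_k|^2+|f_{d-k}|^2\big)=P_k^2+Q_k^2 .
\end{equation}
Recall that $\mu=|y^*G'(\lambda)x|\,\kappa^{\St}$.

\begin{corollary}\label{cor:Tpal}
Let $G$ be $T$-palindromic and let $\lambda$ satisfy~\eqref{eq:ass}. Then
\[
\mu=\rho+\sum_{k<d/2}\sqrt{s^2P_k^2+c^2\big(|\lambda|^k+|\lambda|^{d-k}\big)^2},
\qquad \tfrac12B_1\le\mu\le B_1 .
\]
If $d\ge1$, then $\kappa^{\St}=\kappa$ if and only if $x^Ty=0$, or $d$ is even
and $\lambda\in\R$, or $d$ is odd and $\lambda\in[0,\infty)$.
\end{corollary}

\begin{proof}
The indices with $\ell'=\ell$ have $p_\ell=|f_\ell|^2\ge0$ and contribute $\rho$
to $h(0)$. For $k<d/2$ we have $p_{d-k}=\overline{p_k}$ and
$P_k^2=4r_k^2-4|p_k|\sin^2\varphi_k$. So $k$ and $d-k$ together contribute
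$(s^2P_k^2+4c^2r_k^2)^{1/2}$, which proves the formula. By~\eqref{eq:PQ}, this
contribution lies between $\max\{P_k,cQ_k\}$ and $(P_k^2+c^2Q_k^2)^{1/2}$, which
proves the bounds.

For the criterion, we must decide when all $p_k=\lambda^k\bar\lambda^{d-k}$,
$0\le k\le d$, are nonnegative. They vanish if $\lambda=0$. Otherwise $p_k$ is a
positive multiple of $\lambda^{2k-d}$. The exponents $2k-d$ have the parity of
$d$, and include $2$ if $d$ is even and $1$ if $d$ is odd. The condition is
therefore $\lambda^2>0$ or $\lambda>0$, respectively.
\end{proof}

\begin{corollary}\label{cor:spal}
Let $G$ be $*$-palindromic and let $\lambda$ satisfy~\eqref{eq:ass}. Then
\[
\tfrac2\pi\kappa\le\kappa^{\St}\le\kappa,\qquad \tfrac12B_2\le\mu\le B_2 .
\]
If $\lambda\ne0$, then $\kappa^{\St}=\kappa$ if and only if $x^*y=0$ or
\[
\arg w_j(\lambda)-\tfrac d2\arg\lambda\in\pi\mathbb Z
\quad\text{for every $j$ with }w_j(\lambda)\ne0 .
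\]
\end{corollary}

\begin{proof}
Here $p_k=\lambda^d$ for all $k\le d$, and $p_{d+j}=w_j(\lambda)^2$. The
criterion and the bound $\frac2\pi\kappa\le\kappa^{\St}$ are thus
Theorem~\ref{thm:main}(b) and (c). Also $\mu\le\alpha\le B_2$ by~\eqref{eq:PQ}.

For the remaining bound, take $\varphi_0=\dots=\varphi_d$ and average $h$ over
the two angles $\theta=-\varphi_0\pm\pi/4$. At either angle, a pair $k,d-k$ with
$k<d/2$ contributes at least
\[
\sqrt{4r_k^2-2|p_k|}=\sqrt{(P_k^2+Q_k^2)/2}\ge\tfrac12(P_k+Q_k).
\]
An index with $\ell'=\ell$ contributes at least
$|f_\ell||\cos(\theta+\varphi_\ell)|$. The two angles differ by $\pi/2$ and
$|\cos|+|\sin|\ge1$, so the average of this term is at least $|f_\ell|/2$.
Summing gives $\mu\ge B_2/2$.
\end{proof}

\begin{remark}
The constants in the three lower bounds are best possible. In
Example~\ref{ex:pal} we have $\mu=1+t$ and $B_1=B_2=2$, and letting $t\to0$
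settles the two constants $1/2$.

For $2/\pi$, put $q(z)=z+1/z$ and, for $N\ge3$, consider
\[
G(z)=z\sum_{j=0}^{N-1}q(z)^j=1+z+z^2+\sum_{j=2}^{N-1}z\,q(z)^j .
\]
This is a scalar $*$-palindromic RMF with $d=2$ and weights $z\,q(z)^j$. Choose
$\lambda$ with $q(\lambda)=e^{2\pi i/N}$ and $|\lambda|\ge1$. Then
$|\lambda|\le2$, and $\lambda$ is a simple zero of $G$ because
$\lambda\ne\pm1$ gives $q'(\lambda)\ne0$. The three polynomial terms contribute
$O(1)$ to $h$ and to $\alpha$. The weights contribute $(N-2)|\lambda|$ to
$\alpha$, and $|\lambda|\sum_{j=2}^{N-1}|\cos(\theta+\arg\lambda+2\pi j/N)|$ to
$h(\theta)$. As in Remark~\ref{rem:sharp}, $\kappa^{\St}/\kappa\to2/\pi$.
\end{remark}

\section{Conclusion}

For a finite simple eigenvalue that is not a pole of the weights, the structured
condition numbers for all ten structures of Table~\ref{tab} are given by the
single function~\eqref{eq:h}. The proof consists of a symmetrization and the
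identity $(\sigma_1+\sigma_2)^2=\|K\|_F^2+2|\det K|$ for $2\times2$ matrices. It
yields the criteria, expressions and bounds of~\cite{KPS}, corrected where we
have indicated, with sharp constants in the lower bounds. The proof of
Theorem~\ref{thm:main} uses only that the scalar functions are analytic near
$\lambda$, so that theorem also holds for non-rational weights with this
property. Perturbations of the weights themselves are not covered.

\begin{thebibliography}{99}

\bibitem{AAK} B.~Adhikari, R.~Alam, D.~Kressner, Structured eigenvalue condition
numbers and linearizations for matrix polynomials, Linear Algebra Appl. 435
(2011), 2193--2221.

\bibitem{Bor} S.~Bora, Structured eigenvalue condition number and backward error
of a class of polynomial eigenvalue problems, SIAM J. Matrix Anal. Appl. 31
(2009), 900--917.

\bibitem{KPS} R.~P. Kalita, A.~Prajapati, P.~Sharma, On structured condition
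number of rational matrix functions, arXiv:2509.21101 (2025).

\bibitem{Kar} M.~Karow, Structured pseudospectra and the condition of a
nonderogatory eigenvalue, SIAM J. Matrix Anal. Appl. 31 (2010), 2860--2881.

\bibitem{KKT} M.~Karow, D.~Kressner, F.~Tisseur, Structured eigenvalue condition
numbers, SIAM J. Matrix Anal. Appl. 28 (2006), 1052--1068.

\bibitem{KPM} D.~Kressner, M.~J. Pel\'aez, J.~Moro, Structured H\"older condition
numbers for multiple eigenvalues, SIAM J. Matrix Anal. Appl. 31 (2009), 175--201.

\bibitem{MV} V.~Mehrmann, H.~Voss, Nonlinear eigenvalue problems: a challenge for
modern eigenvalue methods, GAMM-Mitt. 27 (2004), 121--152.

\bibitem{NNPQ} V.~Noferini, L.~Nyman, J.~P\'erez, M.~C. Quintana, Perturbation
theory of transfer function matrices, SIAM J. Matrix Anal. Appl. 44 (2023),
1299--1320.

\bibitem{NR} S.~Noschese, L.~Reichel, Computing unstructured and structured
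polynomial pseudospectrum approximations, arXiv:1704.01449 (2017).

\bibitem{PS} A.~Prajapati, P.~Sharma, Structured eigenvalue backward errors for
rational matrix polynomials with symmetry structures, arXiv:2208.13420 (2022).

\bibitem{Rud} W.~Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, 1987.

\bibitem{Tis} F.~Tisseur, Backward error and condition of polynomial eigenvalue
problems, Linear Algebra Appl. 309 (2000), 339--361.

\end{thebibliography}
\end{document}
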